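# A Short Analysis of Local Search for k-Exchange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Naor, Schwartz and Ward showed that, for every $k\ge 2$ and $\delta>0$, local search gives a $1/(k+\delta)$-approximation for maximizing a normalized monotone submodular function over a $k$-exchange system. The ratio follows from their main theorem, an inequality for approximate local optima of any non-negative submodular function. Their proof rests on covering a bounded degree graph uniformly by a multiset of labeled paths.

We give a short, self-contained proof of this inequality that needs no such covering. An edge coloring of the exchange graph defines a single permutation, and it suffices to sum local optimality along the cycles of this permutation. Submodularity is used once, to replace the objective by fixed weights. The algorithm and the assumptions are unchanged, and the error term is never larger than the original one.

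## 1 Introduction

Many combinatorial optimization problems ask for an independent set that maximizes a submodular function, and local search is one of the basic tools for solving them. Feldman, Naor, Schwartz and Ward [4] introduced *$k$-exchange systems* as a setting in which this tool improves on the greedy algorithm. The class includes $k$-set packing, $b$-matching (with $k=2$), independent sets in $(k+1)$-claw free graphs, and matroid $k$-parity in strongly base orderable matroids.

Their algorithm repeatedly inserts at most $p$ elements and deletes at most $(k-1)p+1$ elements. It stops when no such move gains a factor of $1+\varepsilon/n$, where $n$ is the size of the ground set. Their main theorem [4, Theorem 6] states that, for $k\ge2$ and non-negative submodular $f$, the output $S$ and every independent set $T$ satisfy

$$f(S\cup T)+\Big(k-1+\frac1p\Big)f(S\cap T)\le\Big(k+\frac1p+k\varepsilon\Big)f(S). \tag{1}$$

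The hard part of the proof is a covering theorem [4, Theorem 5]. For any graph of maximum degree at most $k$, it provides a multiset of labeled simple paths in which each vertex receives each of $2p$ labels exactly $k(k-1)^{2p-2}$ times, with a further condition on where paths may end. Short cycles and vertices of low degree obstruct the natural construction, and [4] gives the argument only for regular graphs of large girth.

### 1.1 Our Results

We prove Inequality (1) for all $k\ge2$, $p\ge1$ and $\varepsilon\ge0$, and for every non-negative submodular $f$, monotone or not. The proof gives $(k-1+1/p)\varepsilon$ in place of $k\varepsilon$.

The simplification comes from treating the edges of the exchange graph asymmetrically. We split them into $k$ matchings and extend each matching to a bijection. The theorem asks us to lower the coefficient $k$ of single insertions by less than 1, and two of the bijections already provide this saving. They define a permutation, whose cycles are disjoint, so a uniform covering is immediate. Neither the girth of the graph nor its low degree vertices need any attention.

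Table 1 compares the two proofs. Our only outside tool is König's edge coloring theorem, and we include its standard proof.

**Table 1.** Ingredients of the two proofs of Inequality (1).

| Step | Proof in [4] | This Paper |
|---|---|---|
| Choosing the moves | Labeled path covering (Theorem 5) | Cycles of one permutation |
| Counting | Padded paths, a correction for double counting (Lemma 1), and dummy sets | Each point of a long cycle lies in $p$ intervals |
| Submodularity | Two averaging lemmas from [8] | One telescoping sum |
| Error term | A bound on the size of the multiset | A shift of the weights |

### 1.2 Related Work

The closest earlier argument is due to Soto [10, Lemma 2.3], who treated linear objectives for matroid 2-parity in strongly base orderable matroids. After dummy elements are added, his exchange graph is itself a union of disjoint cycles. He exchanges each short cycle whole and averages over the subpaths of each long cycle. We take this step from his proof. What we add is the observation that an edge coloring makes it work for every $k\ge2$ with the exact constant, and that one fixed choice of weights then gives all of Inequality (1).

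For weighted $k$-set packing, Arkin and Hassin [1] proved the tight bound $k-1+1/p$ for local search with $p$ insertions. The statement of Theorem 2 below is essentially their upper bound in the language of graphs, and we do not claim it as new. Lee, Sviridenko and Vondrák [8] proved the counterpart of Inequality (1) for the intersection of $k$ matroids. The idea of taking paths from two constraints and paying separately for the other $k-2$ appears in their work. There the $k$ constraints are part of the input, while here the coloring supplies them. Our weights form the greedy vector of Edmonds [2]. Ward [11] used such ordered marginals to guide a non-oblivious search in $k$-exchange systems.

Other algorithms now give better ratios for large $k$. See [11] for monotone objectives over $k$-exchange systems, [5, 9] for submodular objectives over matroid $k$-parity, and [6] for linear objectives over matroid $k$-parity. We are concerned only with Inequality (1), and do not revisit the running time bounds or the second, non-oblivious algorithm of [4]. Our comparison is with the published proof in [4]. We have not examined the account in the thesis [3] or the proof in [1].

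**Organization.** Section 2 gives the definitions and König's theorem. Section 3 recalls the algorithm and proves the main theorem. Section 4 closes with a question.

## 2 Preliminaries

An *independence system* $(\mathcal N,\mathcal I)$ consists of a ground set $\mathcal N$ of finite size $n\ge1$ and a non-empty family $\mathcal I\subseteq2^{\mathcal N}$ that is closed under taking subsets. A function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* if

$$f(P\cup\{e\})-f(P)\ge f(Q\cup\{e\})-f(Q)$$

whenever $P\subseteq Q$ and $e\notin Q$. For a real function $u$ on elements, we write $u(X)=\sum_{x\in X}u(x)$. In a graph, $N(X)$ denotes the set of neighbors of the vertices of $X$.

**Definition 1 ($k$-exchange system [4]).** *An independence system is a $k$-exchange system if for any $S,T\in\mathcal I$ one can assign a set $Y_a\subseteq S\setminus T$ to each $a\in T\setminus S$ so that:*

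- (K1) *each set $Y_a$ has at most $k$ elements;*
- (K2) *each $b\in S\setminus T$ lies in $Y_a$ for at most $k$ elements $a$;*
- (K3) *$\big(S\setminus\bigcup_{a\in X}Y_a\big)\cup X$ is independent for every $X\subseteq T\setminus S$.*

In [4], Property (K2) is misprinted with $T\setminus S$ in place of $S\setminus T$. The form above is the one used in its proofs and stated in [11].

**Theorem 1 (König [7]).** *The edges of a finite bipartite graph of maximum degree at most $k$ can be partitioned into $k$ matchings, some possibly empty.*

*Proof.* Color the edges one at a time with $k$ colors, keeping each color class a matching. Let $ab$ be the next edge. Some color $i$ is absent at $a$, and some color $j$ is absent at $b$. If $j$ is present at $a$, interchange $i$ and $j$ on the maximal path from $a$ whose edges are colored $j,i,j,\dots$. This path enters the side of $b$ only through edges of color $j$, so it avoids $b$. Now $j$ is absent at both $a$ and $b$, and we give it to $ab$. ∎

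## 3 The Local Search Algorithm

Fix integers $k\ge2$ and $p\ge1$, and let

$$\lambda=k-1+\frac1p,\qquad\text{so that}\qquad 1\le\lambda\le k.$$

**Definition 2.** *A set $R\in\mathcal I$ is* $p$-reachable *from $S\in\mathcal I$ if $|R\setminus S|\le p$ and $|S\setminus R|\le(k-1)p+1$. For $\varepsilon\ge0$, we call $S$ a* $(p,\varepsilon)$-local optimum *if $f(R)\le(1+\varepsilon/n)f(S)$ for every such $R$.*

> **Algorithm 1** (Feldman et al. [4]), with parameters $p$ and $\varepsilon>0$.
> 1. Let $S$ be an independent singleton of largest value.
> 2. As long as some $R$ that is $p$-reachable from $S$ has $f(R)\ge(1+\varepsilon/n)f(S)$, replace $S$ by $R$.
> 3. Return $S$.

The output is a $(p,\varepsilon)$-local optimum, and we use no other property of it.

### 3.1 Analysis of Algorithm 1

We begin with a statement about weighted graphs. In a bipartite graph with sides $A$ and $B$, a *swap* is a pair $(X,Z)$ with

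$$X\subseteq A,\qquad N(X)\subseteq Z\subseteq B,\qquad |X|\le p,\qquad |Z|\le(k-1)p+1.$$

It represents inserting $X$ and deleting $Z$.

**Theorem 2.** *Let $k\ge2$, and consider a finite bipartite graph with sides $A,B$, maximum degree at most $k$, and weights $u:A\cup B\to\mathbb R$. If $u(X)\le u(Z)$ for every swap $(X,Z)$, then $u(A)\le\lambda\,u(B)$.*

*Proof.* Add isolated vertices of weight 0 until $|A|=|B|$. The hypothesis still holds, since removing the new vertices from a swap leaves a swap. The swaps $(\emptyset,\{b\})$ show that $u\ge0$ on $B$.

By Theorem 1, the edges split into $k$ matchings. Extend them arbitrarily to bijections $\pi_1,\dots,\pi_k:A\to B$, where the added pairs need not be edges. Define

$$\sigma=\pi_1^{-1}\circ\pi_2,\qquad D(X)=\bigcup_{i=2}^k\pi_i(X),\qquad g(a)=u(a)-\sum_{i=2}^k u(\pi_i(a)).$$

Every $X\subseteq A$ satisfies

$$N(X)\subseteq\pi_1(X)\cup D(X),\qquad |D(X)|\le(k-1)|X|,\qquad g(X)\le u(X)-u(D(X)),$$

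where the last inequality uses $u\ge0$ on $B$. We claim that every cycle $C\subseteq A$ of the permutation $\sigma$ satisfies

$$p\cdot g(C)\le u(\pi_1(C)). \tag{2}$$

Suppose first that $|C|\le p$. Since $\pi_1(C)=\pi_2(C)\subseteq D(C)$, the pair $(C,D(C))$ is a swap. Hence $g(C)\le0$, which implies (2).

Suppose now that $|C|>p$. For $a\in C$, consider the interval $X_a=\{a,\sigma(a),\dots,\sigma^{p-1}(a)\}$. Since $\pi_1\circ\sigma=\pi_2$, the map $\pi_1$ sends $X_a\setminus\{a\}$ into $\pi_2(X_a)\subseteq D(X_a)$. Therefore $\big(X_a,\,D(X_a)\cup\{\pi_1(a)\}\big)$ is a swap, and

$$g(X_a)\le u(X_a)-u(D(X_a))\le u(\pi_1(a)).$$

Each element of $C$ lies in exactly $p$ of these intervals, so summing over $a\in C$ gives (2).

Finally, sum (2) over all cycles. As every $\pi_i$ is a bijection, the result is $p\,\big(u(A)-(k-1)u(B)\big)\le u(B)$. ∎

The main theorem follows by taking marginal values as the weights.

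**Theorem 3.** *Let $(\mathcal N,\mathcal I)$ be a $k$-exchange system with $k\ge2$, let $f$ be non-negative and submodular, and let $S$ be a $(p,\varepsilon)$-local optimum, where $p\ge1$ and $\varepsilon\ge0$. Then, for every $T\in\mathcal I$,*

$$f(S\cup T)+\lambda f(S\cap T)\le(1+\lambda+\lambda\varepsilon)\,f(S).$$

*In particular, since $\lambda\le k$, Inequality (1) holds.*

*Proof.* Let $A=T\setminus S$ and $B=S\setminus T$. Form the *exchange graph* by joining each $a\in A$ to the elements of $Y_a$. By (K1) and (K2), its maximum degree is at most $k$.

Order $S\cup T$ by listing first $S\cap T$, then $B$, then $A$. Let $P_e$ be the set of elements that precede $e$, and put $w(e)=f(P_e\cup\{e\})-f(P_e)$. For every $R\subseteq S\cup T$, telescoping and submodularity give

$$f(R)-f(\emptyset)=\sum_{e\in R}\big[f((R\cap P_e)\cup\{e\})-f(R\cap P_e)\big]\ge w(R). \tag{3}$$

Equality holds when $R$ is a prefix of the order, and thus for $S\cap T$, $S$ and $S\cup T$. In particular,

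$$w(A)=f(S\cup T)-f(S),\qquad w(B)=f(S)-f(S\cap T). \tag{4}$$

Let $\eta=\varepsilon f(S)/n\ge0$. For any swap $(X,Z)$, the set $R=(S\setminus Z)\cup X$ is independent by (K3) and closure under subsets, and it is $p$-reachable from $S$. By (3) and local optimality,

$$w(X)-w(Z)=w(R)-w(S)\le f(R)-f(S)\le\eta.$$

Set $u=w-\eta$ on $A$ and $u=w+\eta$ on $B$. Then $u(X)\le u(Z)$ for every swap: this is trivial if both sets are empty, and otherwise the shift lowers the difference by at least $\eta$. Theorem 2 now gives $u(A)\le\lambda\,u(B)$, that is,

$$w(A)-\lambda\,w(B)\le\eta\,(|A|+\lambda|B|)\le\lambda\eta n=\lambda\varepsilon f(S).$$

Substituting (4) completes the proof. ∎

The approximation ratios of [4, Corollary 1] follow at once.

**Corollary 1.** *In the setting of Theorem 3, suppose that $1/p+k\varepsilon\le\delta$. If $f$ is monotone, then $f(T)\le(k+\delta)f(S)$. If $f$ is linear, then $f(T)\le(k-1+\delta)f(S)$.*

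*Proof.* The right side of (1) is at most $(k+\delta)f(S)$. For monotone $f$, the left side is at least $f(T)$. For linear $f$, it is at least $f(S\cup T)+f(S\cap T)=f(S)+f(T)$, because $\lambda\ge1$. ∎

**Note:** The assumption $k\ge2$ is also made in [4] (see its Table 1 and Theorem 5), and it is necessary. Consider the 1-exchange system whose independent sets are $\emptyset$, $S=\{b\}$ and $T=\{a\}$, with $f(R)=|R|$. For $p=2$, Inequality (1) would read $2\le3/2+\varepsilon$, which fails when $\varepsilon<1/2$.

## 4 Open Questions

Feldman et al. [4] ask for a single analysis covering both $k$-exchange systems and intersections of $k$ matroids. We do not provide one. Our proof uses (K3) at just one point, to show that swaps preserve independence, and the corresponding simultaneous exchanges can fail in general matroids. Is there a weaker exchange property, shared by both classes, under which an equally short argument works?
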